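# The Price of Steepness: Sharp Sparse Recovery Limits for Steepest Mirror Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

How much sparse recovery does an optimizer give up by descending more steeply? Jacobs, Zhou and Burkholz (2026) showed that $L_p$ steepest descent on a deep diagonal linear network is a steepest mirror flow. They argued that steepness speeds up saddle escape while depth preserves feature learning. We determine how far the second claim extends, for least squares and every $2<p<\infty$. Gradient flow recovers all $s$-sparse targets under restricted isometry of order $2s$. Steepest mirror flows need order $\Theta(s^{2p-2})$. This order suffices at every depth $L\ge p$, and no depth, initialization scale, stopping time or other sparsifying mirror map lowers it. At a smaller order $K$, the best worst-case error is $\exp(-\Theta((K/s)^{1/(2p-3)}))$. At depth $L<p$, no order suffices.

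## 1 Introduction

Diagonal linear networks are a standard model of feature learning. From a small initialization, gradient flow (GF) finds sparse solutions, but it spends a long time near saddle points.

Jacobs et al. (2026) proposed steeper descent as a remedy. They study steepest flow for the $L_p$ norm with conjugate exponent $q\in[1,2]$, a family that runs from sign gradient flow ($q=1$) to GF ($q=2$). At depth $L$, it induces a mirror geometry with *metric exponent* $m=q(L-1)/L$, and they associate larger $m$ with sparser solutions. This suggests lowering $q$ to escape saddles and raising $L$ to keep $m$ fixed. Their analysis does not include a recovery guarantee.

*Can depth restore the sparse recovery guarantees of gradient flow, and if not, what is the best possible guarantee?*

We answer this in terms of the restricted isometry property (RIP). Consider $(q,L)=(2,2)$ and $(q,L)=(3/2,3)$. Both have $m=1$ and the same entropic potential at vanishing initialization. The first recovers all $s$-sparse targets under RIP of order $2s$. We show that the second needs order $\Theta(s^4)$, and that further depth does not help.

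The gap comes from the power nonlinearity applied to the gradient. As the true features are learned one after another, a spurious feature receives small gradients of both signs. These can cancel under GF and still accumulate under every steeper flow.

**Contributions.**

- **A recovery guarantee.** For $1<q<2$ and $L\ge p$, RIP of order $O(s^{2p-2})$ gives exact recovery as the initialization vanishes. Order $O(s\log^{2p-3}(1/\eta))$ gives error $\eta$ with early stopping.
- **A matching lower bound.** Both orders are optimal among all sparsifying separable mirror maps, even with the best stopping time.
- **A critical depth.** For $L<p$, equivalently $m<1$, RIP of arbitrarily high order does not ensure recovery of even one feature.

## 2 Related work

**Sparse recovery by gradient flow.** GF on diagonal networks approaches basis pursuit as the initialization vanishes (Woodworth et al., 2020; Chou et al., 2023), at rates determined by Wind et al. (2023) and Matt & Stöger (2025). Vaškevičius et al. (2019) analyze early stopping under RIP, and Sanyal et al. (2026) treat large learning rates under the null space property. These results concern $q=2$.

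**Steepest descent and implicit bias.** Steepest descent has a margin characterization in classification (Tsilivis et al., 2025). In regression, the Bregman projection formula for mirror descent does not carry over (Gunasekar et al., 2018). Wang & Klabjan (2024) obtain approximate optimality conditions for smoothed sign descent at depth two, on block-diagonal designs. The closest work is Jacobs et al. (2026), whose model and reduction we use. We know of no earlier RIP guarantee or RIP lower bound for their flows with $1<q<2$.

**Potentials and path lengths.** Our upper bound adapts two ideas. Osher et al. (2016) bound a Bregman potential by a function of the current error. Zhang (2011) lets orthogonal matching pursuit select wrong features and counts them scale by scale. We need a different potential, because ours must decrease under a nonlinear function of the gradient. Our path length lemma is a continuous-time relative of results on products of projections (Meshulam, 1996; Kirchheim et al., 2009; Güntürk & Thao, 2019).

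**Counterexamples for sign methods.** Wilson et al. (2017) showed that adaptive methods can spread weight over many weak features, and Proposition 4.6 is in that spirit. Karimireddy et al. (2019) exploit the fact that the sign of a skewed stochastic gradient is biased. Our main construction produces such a bias without noise. It uses incremental learning (Pesme & Flammarion, 2023; Berthier & Pillaud-Vivien, 2026) to present the gradients in sequence.

## 3 Background: steepest mirror flow and sparse recovery

Unless stated otherwise, $1<q<2$ and $\|\cdot\|$ is the Euclidean or operator norm. We write

$$\beta=q-1=\frac1{p-1},\qquad \gamma=2-\beta,\qquad \phi_\alpha(z)=\operatorname{sign}(z)|z|^\alpha,\qquad \phi=\phi_\beta .$$

Thus $2p-2=2/\beta$ and $2p-3=\gamma/\beta$.

Let $Z\in\mathbb R^{k\times n}$ be a design with columns $z_j$, and let $x^*$ be the target. At a point $x$, the error is $e=x^*-x$ and the residual is $r=Ze$. The loss $\frac12\|r\|^2$ has negative gradient $g=Z^\top r$.

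**Steepest mirror flows.** We allow every symmetric separable geometry in which large coordinates move at least as easily as small ones.

**Definition 3.1.** A potential $R(x)=\sum_j\int_0^{x_j}\chi(z)\,dz$ is *sparsifying* if $\chi\in C^1(\mathbb R)$ is odd, $\chi'>0$, and $\chi'$ is nonincreasing on $[0,\infty)$. Its steepest mirror flow is

$$\frac{d}{dt}\chi(x_j)=\phi(g_j),\qquad x(0)=0. \tag{1}$$

Local solutions exist by Peano's theorem, and all our results hold for every solution. Multiplying $\chi$ by a positive constant only rescales time. The loss is nonincreasing, since

$$\frac{d}{dt}\frac12\|r\|^2=-\sum_j\frac{|g_j|^q}{\chi'(x_j)}. \tag{2}$$

**Example 3.2** (Jacobs et al., 2026). Train $x=w_1\odot\dots\odot w_L$ by the steepest flow $\dot w_\ell=-\phi(\nabla_{w_\ell}\frac12\|r\|^2)$. Start from $w_1=0$ and $w_2=\dots=w_L=\lambda\mathbf 1$ with $\lambda>0$. Then $x$ solves (1) for a sparsifying potential, whose map we denote by $\chi_\lambda$ (see Appendix A). The metric exponent satisfies $m\ge1$ exactly when $L\ge p$.

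**Restricted isometry.** Let $\delta_K(Z)=\max_{|I|\le K}\|Z_I^\top Z_I-\mathrm{Id}\|$, and fix $\delta\in(0,1/4]$.

**Definition 3.3.** An *$(n,s,K)$-instance* is a design with $n$ columns and $\delta_K(Z)\le\delta$, together with an $s$-sparse target with $\|x^*\|\le1$. The *error floor* is

$$\mathcal E(n,s,K)=\inf_{R\text{ sparsifying}}\ \sup_{\text{instances, solutions}}\ \inf_{t\ge0}\|x(t)-x^*\| .$$

The potential may depend on $n,s,K$, and the stopping time may depend on the target.

**The gradient flow benchmark.** For $q=2$, the floor is already zero at $K=2s$. We recall the standard argument. The limit $x(\infty)$ minimizes $R$ among interpolants (Gunasekar et al., 2018). If $\chi(\epsilon)=1$ and $\chi(1)\le1+\theta$, then

$$\|x(\infty)\|_1-n\epsilon\le R(x(\infty))\le R(x^*)\le(1+\theta)\|x^*\|_1.$$

When $\delta_{2s}\le1/4$, every $v\in\ker Z$ satisfies $\|v_S\|_1\le\frac12\|v_{S^c}\|_1$ for $|S|\le s$ (Candès, 2008). Hence $\|x(\infty)-x^*\|_1\le3(n\epsilon+\theta\sqrt s)$, which can be made arbitrarily small.

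## 4 Theory: restricted isometry and the error floor

Our main result determines the floor up to constants in the exponent.

**Theorem 4.1.** There are $c,C>0$, depending only on $q$ and $\delta$, such that the following holds for $n\ge CK$.

- If $Cs\le K\le cs^{2p-2}$, then
$$\exp\left(-C(K/s)^{\frac1{2p-3}}\right)\le\mathcal E(n,s,K)\le\exp\left(-c(K/s)^{\frac1{2p-3}}\right).$$
- If $K\ge Cs^{2p-2}$, then $\mathcal E(n,s,K)=0$.

Both upper bounds are achieved by diagonal networks of any fixed depth $L\ge p$ as $\lambda\to0$.

Proof. The lower bound is Theorem 4.5. For the upper bounds, use Theorem 4.3 and Corollary 4.4. In the first case, choose $\log_2(1/\eta)$ proportional to $(K/s)^{1/(2p-3)}$. In the second, use $M\le s$ and let $\eta\to0$. $\square$

**Stability.** We first control the motion that remains once the residual is small.

**Lemma 4.2.** For every $Z$ there is a constant $C_Z$, independent of $R$, such that every solution of (1) extends to all times, converges to an interpolant, and satisfies

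$$\int_t^\infty\|\dot x\|_1\le C_Z\|r(t)\|\qquad\text{for all }t\ge0.$$

Proof. Induct on the number of columns (see Appendix B).

In particular, the finite-time blow-up associated with $m>1$ does not occur for least squares.

**Recovery.** Let $\operatorname{sc}(x^*)\le s$ be the number of dyadic intervals $(2^{-\ell-1},2^{-\ell}]$ that contain some $|x_j^*|$. We call it the number of *scales* of the target.

**Theorem 4.3.** There are $C,\theta>0$, depending only on $q$, with the following property. Take an $(n,s,K)$-instance with $x^*\ne0$, let $0<\eta\le1/2$, and put

$$M=\min\{\operatorname{sc}(x^*),\log_2(1/\eta)\},\qquad \epsilon=\eta^2/(30n).$$

Assume that

$$K\ge CsM^{2p-3}\qquad\text{and}\qquad\chi(3)\le(1+\theta)\chi(\epsilon). \tag{3}$$

Then $\|x(t)-x^*\|\le\eta$ at some time $t$, and $\|x(\infty)-x^*\|\le(1+2C_Z)\eta$.

Proof. Replace the Bregman divergence by

$$V(x)=\sum_j\int_{x_j^*}^{x_j}\phi_\gamma(v-x_j^*)\,\chi'(v)\,dv. \tag{4}$$

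Because $\beta+\gamma=2$, the usual RIP makes $V$ decrease while the iterate is nearly sparse. This bounds $\int\|r\|^\beta dt$, which in turn keeps the iterate nearly sparse (see Appendix C).

**Corollary 4.4.** At depth $L\ge p$, the second condition in (3) holds whenever $\lambda\le(\eta/n)^{C'}$, where $C'$ depends only on $q$ and $L$. Consequently, if $K\ge Cs\operatorname{sc}(x^*)^{2p-3}$, then $x(\infty)\to x^*$ as $\lambda\to0$.

Proof. Combine Theorem 4.3 with Lemma A.1(a). $\square$

A normalized Gaussian design with $O(K\log(en/K))$ rows has $\delta_K\le1/4$ with high probability (Baraniuk et al., 2008). Hence $O(sM^{2p-3}\log n)$ samples suffice for all targets with $M$ scales.

**The lower bound.** The factor $M^{2p-3}$ is absent for GF, but it is necessary for every $q\in(1,2)$.

**Theorem 4.5.** There are $c,C>0$, depending only on $q$ and $\delta$, with the following property. Let $s\le K\le cs^{2p-2}$, $n\ge CK$ and $M=(K/s)^{1/(2p-3)}$.

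1. For every sparsifying potential there is an $(n,s,K)$-instance on which $\|x(t)-x^*\|\ge e^{-CM}$ for all $t\ge0$.
2. There is a single instance on which this bound holds at every depth $L\ge p$ for all sufficiently small $\lambda$.

In both cases $\operatorname{sc}(x^*)\le CM$, and the design has $n-1$ rows.

Proof. See Appendix D.

The exponent can be read off from the construction. Split the support into about $M$ blocks of size $b\approx s/M$, with geometrically decreasing amplitudes. These blocks are learned in turn. RIP allows about $K$ spurious columns to have correlation $\sigma\approx\sqrt{b/K}$ with each block, provided the correlation patterns are nearly orthogonal.

We use permutations of $(1,\dots,1,-(d-1))\in\mathbb R^d$. Its entries sum to zero, but their images under $\phi$ have a positive sum. So the dual variable $\chi(x_j)$ of each spurious feature gains about $\sigma^\beta$ per block. It catches up with those of the true features when $M\sigma^\beta\approx1$, that is, when $K\approx sM^{2p-3}$. The spurious features then absorb part of the last block.

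**Insufficient depth.** Below the critical depth, even one feature can be lost entirely.

**Proposition 4.6.** Let $L<p$. For every $K$ and $\varepsilon>0$ there is an $(n,1,K)$-instance, for some $n$, with $\|x^*\|=1$ and $\|x(t)-x^*\|\ge1-\varepsilon$ for all $\lambda>0$ and $t\ge0$.

Proof. Add many columns that are weakly correlated with the true one (see Appendix A).

Table 1 collects the three regimes.

*Table 1: RIP order for exact recovery of all $s$-sparse targets as $\lambda\to0$.*

| Flow | Depth | RIP order |
|---|---|---|
| $q=2$ (GF) | $L\ge2$ | $2s$ suffices (known) |
| $1<q<2$ | $L\ge p$ | $\Theta(s^{2p-2})$ |
| $1<q<2$ | $L<p$ | none suffices |

On the line $m=1$, the required order is $\Theta(s^{2L-2})$ for every $L\ge3$. The exponent is also discontinuous at GF: it tends to $2$ as $q\uparrow2$, but equals $1$ at $q=2$.

## 5 Discussion

The metric exponent decides whether RIP can guarantee recovery at all. Once $m\ge1$, the optimizer alone sets the required order. Steeper descent costs a constant factor for targets with boundedly many scales, a polylogarithmic factor for polynomial dynamic range, and a polynomial factor in general. Depth does not remove this cost.

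Our results concern continuous time and least squares, without momentum or weight decay. The lower bound is a worst case over RIP designs, and its constants deteriorate as $q\uparrow2$. For Gaussian designs we prove only the upper bound.

## Reproducibility statement

No claim relies on experiments. Appendices A–D contain the full proofs.

## Appendix A. Deep diagonal networks and the critical depth

**Elementary facts.** We repeatedly use

$$|\phi(z)-\phi(z')|\le2|z-z'|^\beta,\qquad |z+z'|^\beta\le|z|^\beta+|z'|^\beta. \tag{5}$$

Call two coordinates *twins* if $g_j-g_{j'}=-(x_j-x_{j'})$ identically in $x$. Twins remain equal under (1), because $(\chi(x_j)-\chi(x_{j'}))^2$ is nonincreasing.

**The induced potential.** We recall the reduction of Jacobs et al. (2026), one coordinate at a time. The derivative $\frac d{dt}|w_\ell|^q=q\phi(xg)$ does not depend on $\ell$. Hence $|w_\ell|^q=|w_1|^q+\lambda^q$ for $\ell\ge2$. With $\omega=|w_1/\lambda|^q$, the chain rule gives

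$$\dot x=\lambda^{q(L-1)}h(x/\lambda^L)\,\phi(g),$$

where the even function $h$ is defined by

$$h(z)=(1+\omega)^{L-2}(1+L\omega),\qquad |z|^q=\omega(1+\omega)^{L-1}.$$

This function is continuous, positive and nondecreasing in $|z|$. So the potential is sparsifying, with

$$\chi_\lambda(x)=\lambda^{L-q(L-1)}\chi_1(x/\lambda^L),\qquad \chi_1(x)=\int_0^x\frac{dz}{h(z)}.$$

**Lemma A.1.**

(a) If $L\ge p$, then for every $\theta>0$ there is $C'=C'(q,L,\theta)$ such that $\chi_\lambda(3)\le(1+\theta)\chi_\lambda(\epsilon)$ whenever $\epsilon\le1/2$ and $\lambda\le\epsilon^{C'}$.

(b) If $L<p$, then $\chi_\lambda(\alpha z)\le\alpha^{1-m}\chi_\lambda(z)$ for $z\ge0$ and $0<\alpha\le1$.

Proof. With $\nu=\omega/(1+\omega)$ we have

$$h(z)/|z|^m=(1+(L-1)\nu)\,\nu^{-(L-1)/L}.$$

This is nonincreasing in $\nu\in(0,1)$ and tends to $L$ as $|z|\to\infty$.

If $m>1$, then $\chi_1$ has a finite limit at infinity. If $m=1$, then $\chi_1(z)\sim L^{-1}\log z$. Moreover, $\epsilon/\lambda^L\ge\epsilon^{1-C'L}$. In either case, $\chi_1(3/\lambda^L)/\chi_1(\epsilon/\lambda^L)$ therefore tends to $1$ uniformly as $C'\to\infty$. This proves (a).

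The monotonicity also gives $h(\alpha z)\ge\alpha^mh(z)$, and integrating the reciprocal proves (b). $\square$

**Proof of Proposition 4.6.** Let $\mathbf f_0,\dots,\mathbf f_N$ be orthonormal, let $\mu=\delta/(3\sqrt K)$, and take $N\ge3K/\delta$. Define

$$z_0=\mathbf f_0,\qquad z_j=\mu\mathbf f_0+\mathbf f_j-\frac1N\sum_{j'=1}^N\mathbf f_{j'}\quad(1\le j\le N).$$

Then $\delta_K\le\mu\sqrt K+\mu^2K+K/N\le\delta$. Let $x^*$ be the indicator of coordinate $0$.

The other coordinates are twins, with a common value $y$. Thus $r=g_0\mathbf f_0$, where $g_0=1-x_0-N\mu y$, and $g_j=\mu g_0$ for $j\ge1$. Since $|g_0|$ is continuous and nonincreasing, $g_0\ge0$ at all times.

Equation (1) gives $\chi_\lambda(y)=\mu^\beta\chi_\lambda(x_0)$. Lemma A.1(b) then yields $y\ge\mu^{\beta/(1-m)}x_0$. Therefore $x_0\le1/(N\mu^{1+\beta/(1-m)})$, which is at most $\varepsilon$ for large $N$. $\square$

## Appendix B. Finite path length

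**Lemma B.1.** For every $Z$ there is $C_Z$ with the following property. If $D(t)$ is continuous, diagonal and nonnegative, and $\dot r=-ZDZ^\top r$, then for all $T$,

$$\int_0^T\|DZ^\top r\|_1\,dt\le C_Z\left(\|r(0)\|^2-\|r(T)\|^2\right)^{1/2}.$$

Proof. We induct on the number of columns, the case of no columns being trivial. By scaling, assume that all columns have norm at most $1$. Let $C$ be valid for every matrix obtained by deleting one column.

The component of $r$ orthogonal to the range of $Z$ is constant and affects neither side. So assume that $r(0)$ is a unit vector in this range. For some $\varsigma>0$ depending only on $Z$, there is then a column with $|\langle z_j,r(0)\rangle|\ge\varsigma$.

Let $\ell(t)$ be the integral up to time $t$, let $\ell_j(t)$ be the contribution of column $j$, and put $\Delta(t)=1-\|r(t)\|^2$. Let $\tilde r$ solve the system without column $j$, starting from $r(0)$.

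The propagator of that system is nonexpansive. Treating column $j$ as a forcing term, Duhamel's formula gives $\|r-\tilde r\|\le\ell_j$, so $1-\|\tilde r\|^2\le\Delta+2\ell_j$. Applying the induction hypothesis to $\tilde r$ and to each propagated forcing term gives

$$\ell\le C(\Delta+2\ell_j)^{1/2}+(C+1)\ell_j.$$

While $\ell\le\varsigma/2$, we have $|\langle z_j,r\rangle|\ge\varsigma/2$, and hence

$$\Delta\ge2\int D_{jj}\langle z_j,r\rangle^2\ge\varsigma\ell_j.$$

During this period, $\ell\le C'\sqrt\Delta$ for some $C'\ge1$ depending only on $Z$. By continuity, this bound holds whenever $\Delta\le\Delta_0:=(\varsigma/(4C'))^2$.

If $\Delta(T)>\Delta_0$, cut $[0,T]$ each time $\|r\|^2$ has fallen by another factor $1-\Delta_0$. Applying the bound to each piece gives

$$\ell(T)\le C'\sqrt{\Delta_0}\sum_{i\ge0}(1-\Delta_0)^{i/2}\le C_Z\sqrt{\Delta(T)}.\qquad\square$$

**Proof of Lemma 4.2.** Fix a compact interval $[t,T]$ on which the solution exists. For $\nu>0$, put $D_{jj}=(|g_j|+\nu)^{\beta-1}/\chi'(x_j)$. As $\nu\to0$, we have $DZ^\top r\to\dot x$ uniformly. Thus $r$ solves the system of Lemma B.1 with a forcing term that tends to zero uniformly.

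Duhamel's formula and Lemma B.1 give $\int_t^T\|\dot x\|_1\le C_Z\|r(t)\|$ in the limit. So the solution is bounded, extends to all times, and converges. Its limit is a zero of the continuous vector field. Hence $g=0$ there, and $\|r\|^2=\langle e,g\rangle=0$. $\square$

## Appendix C. Recovery: proof of Theorem 4.3

Normalize $\chi(\epsilon)=1$, and assume $\theta\le1$ and $K\ge2s$. If $\|x^*\|\le\eta$, the claims follow from Lemma 4.2 at time $0$. Otherwise define

$$W(t)=\int_0^t\|r\|^\beta .$$

Let $T$ be the first time at which $\|e\|=\eta$ or $W=(K/4)^{\beta/2}$. We work on $[0,T]$ and rule out the second alternative.

**Step 1: the iterate is nearly sparse.** Suppose $|x_j(t)|>\epsilon$ on a set $J$ with $1\le|J|\le K$. RIP gives $\|g_J\|\le\sqrt{5/4}\,\|r\|$. By Hölder's inequality,

$$|J|<\sum_{j\in J}|\chi(x_j)|\le|J|^{1-\beta/2}(5/4)^{\beta/2}W(t),$$

so $|J|<5K/16$. Hence fewer than $5K/16$ coordinates exceed $\epsilon$ in absolute value.

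Together with the support of $x^*$, they form a set $I$ with $|I|\le K$. Outside $I$ we have $|e_j|\le\epsilon$, so $\|Ze_{I^c}\|\le\sqrt{5/4}\,n\epsilon$. Using RIP, $\|r\|\le\|r(0)\|\le\sqrt{5/4}$ and $\|e\|\ge\eta$, we obtain

$$\|e\|\le2,\qquad\|r\|\le2\|e\|,\qquad\|g\|_\infty\le\tfrac54,\qquad\|g_I-e_I\|\le\tfrac14\|e_I\|+\tfrac54n\epsilon. \tag{6}$$

**Step 2: the potential decreases.** For all real $a,b$,

$$\phi_\gamma(a)\phi_\beta(b)\ge a^2-2|a||a-b|.$$

By homogeneity and symmetry it suffices to take $a=1$. The case $b\ge1$ is clear. For $0\le b\le1$ use $b^\beta\ge b$, and for $b<0$ use $|b|^\beta\le1+|b|$.

The potential (4) is nonnegative and satisfies $-\dot V=\sum_j\phi_\gamma(e_j)\phi_\beta(g_j)$. By (6),

$$-\dot V\ge\|e_I\|^2-2\|e_I\|\|g_I-e_I\|-\tfrac54n\epsilon\ge\tfrac12\|e\|^2-7n\epsilon\ge\tfrac14\|e\|^2. \tag{7}$$

In particular, $T$ is finite.

**Step 3: the error controls the potential.** Put $a_j=|x_j^*|$, and substitute $z=|v-x_j^*|$ in the $j$th term $V_j$ of (4). If $z\notin[a_j/2,2a_j]$, then $|v|\ge z/2$, so $\chi'(v)\le\chi'(z/2)$. The remaining values of $z$ contribute at most $2\chi(3)(2a_j)^\gamma$. Therefore

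$$V_j\le\int_0^{|e_j|}z^\gamma\chi'(z/2)\,dz+16a_j^\gamma\,\mathbf 1\{|e_j|\ge a_j/2\}.$$

Let $s_\ell$ count the indices with $2^{-\ell-1}<a_j\le2^{-\ell}$. Define

$$\alpha_\ell=2^{-\ell-2},\qquad Q_{A,z}(\rho)=z^\gamma\min\{A,\rho^2/z^2\}.$$

At most $\|e\|^2/z^2$ coordinates have $|e_j|\ge z$, and at most $K$ do when $z\ge2\epsilon$. Summing over $j$ gives $V\le U(\|e\|)$ for the nondecreasing function

$$U(\rho)=4n\epsilon+\int_{2\epsilon}^2Q_{K,z}(\rho)\,\chi'(z/2)\,dz+256\sum_{\ell\ge0}Q_{s_\ell,\alpha_\ell}(\rho).$$

**Step 4: integration over error levels.** Integrating (7) from the first time at which $\|e\|\le\rho$ gives

$$\int_0^T\|e\|^2\,\mathbf 1\{\|e\|\le\rho\}\,dt\le4U(\rho).$$

Also $\|e\|^\beta=\gamma\|e\|^2\int_{\|e\|}^\infty\rho^{-\gamma-1}d\rho$. By Fubini's theorem and (6),

$$W(T)\le8\gamma\int_\eta^\infty U(\rho)\rho^{-\gamma-1}d\rho.$$

Direct integration shows that

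$$\gamma\int_\eta^\infty Q_{A,z}(\rho)\rho^{-\gamma-1}d\rho\le\min\left\{\tfrac2\beta A^{\beta/2},\,A(z/\eta)^\gamma\right\}.$$

Moreover, $\int_{2\epsilon}^2\chi'(z/2)\,dz\le2\theta$ and $4n\epsilon\eta^{-\gamma}\le1$. Hence, for a constant $C_q$,

$$W(T)\le C_q\left(1+\theta K^{\beta/2}+\Sigma\right),\qquad\Sigma=\sum_\ell\min\left\{s_\ell^{\beta/2},\,s(2^{-\ell}/\eta)^\gamma\right\}.$$

**Step 5: counting scales.** Since $\sum_\ell s_\ell\le s$, Hölder's inequality bounds the sum of any $A$ terms of $\Sigma$ by $s^{\beta/2}A^{1-\beta/2}$. There are $\operatorname{sc}(x^*)$ nonzero terms.

For a bound in terms of $\eta$, split the sum into three ranges.

- For $2^\ell\le\sqrt s$, use $s_\ell\le4^{\ell+1}$. These terms sum to $O_q(s^{\beta/2})$.
- For $2^\ell\ge\sqrt s/\eta$, use the second entry of the minimum. These terms sum to $O(s^{1-\gamma/2})=O(s^{\beta/2})$.
- At most $1+\log_2(1/\eta)$ terms remain.

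The two bounds give $\Sigma=O_q(s^{\beta/2}M^{1-\beta/2})$. Consequently,

$$W(T)\le C_q'\left(\theta K^{\beta/2}+(sM^{2p-3})^{\beta/2}\right)<(K/4)^{\beta/2}$$

if $\theta$ is small enough and the constant $C$ in (3) is large enough. Thus $\|e(T)\|=\eta$. Lemma 4.2 and $\|r(T)\|\le2\eta$ give the bound on $x(\infty)$. $\square$

## Appendix D. The lower bound: proof of Theorem 4.5

Put $C_1=4/(1-\beta)$. Fix a prime $d$ and then a ratio $\vartheta\in(0,1/2]$ such that

$$\frac{d-1}2-2d^\beta-\frac14\ge1,\qquad2C_1(2d\vartheta)^\beta\le\frac14. \tag{8}$$

This is possible because $\beta<1$. These constants depend only on $q$.

### D.1 The design

Let $N$ be a power of $d$, let $1\le b\le N$ be an integer, and put $\sigma=\sqrt{b/N}$. Let $G\ge0$ be an integer with $P:=dG\le N$.

The support consists of blocks $i=0,\dots,P$ of size $b$, and the target equals $a_i>0$ on block $i$. We call blocks $1,\dots,P$ the *pumps* and block $0$ the *final block*. There are also $N$ spurious coordinates, the *decoys*, on which the target is zero.

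**Correlation patterns.** Index the decoys by a vector space of size $N$ over $\mathbb F_d$. Choose $G$ pairwise nonproportional nonzero linear forms $\psi_1,\dots,\psi_G$ on it. They exist because $G\le N/d$.

Split the pumps into $G$ consecutive groups of $d$. If pump $i$ has position $u\in\mathbb F_d$ in group $\ell$, set

$$\zeta_{ji}=1-d\,\mathbf 1\{\psi_\ell(j)=u\}.$$

In each group, every decoy sees $d-1$ entries equal to $1$ and one equal to $-(d-1)$. For uniform $j$, the values $\psi_\ell(j)$ are uniform and pairwise independent. So $\zeta^\top\zeta/N$ is block diagonal with blocks $d\,\mathrm{Id}-\mathbf 1\mathbf 1^\top$, and $\|\zeta\|\le\sqrt{dN}$.

Let $\xi_{ji}=\tau_j\zeta_{ji}$, where the weights $\tau_j\ge0$ will be chosen with

$$\tau_j^\beta\le\delta/(50d). \tag{9}$$

In particular, $\tau_j\le\delta/(50d)$ and $|\xi_{ji}|\le1$.

**Columns.** The sample space is $\mathbb R^{Pb}\oplus\mathbb R^N\oplus\mathbb R^{b-1}$. Let $(\mathbf f_j)$ be the standard basis of the second summand, and put $\bar{\mathbf f}=N^{-1/2}\sum_j\mathbf f_j$.

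- The pump columns $z_{i,l}$, for $1\le i\le P$ and $1\le l\le b$, are the standard basis of the first summand.
- The final block columns $z_{0,l}$ form an orthonormal basis of $\mathbb R\bar{\mathbf f}\oplus\mathbb R^{b-1}$ whose sum is $\sqrt b\,\bar{\mathbf f}$.
- Decoy $j$ has column $\mathbf f_j+(bN)^{-1/2}\sum_{i\ge1,\,l}\xi_{ji}z_{i,l}$.

There is one more column than there are rows.

**Restricted isometry.** The support columns are orthonormal. The decoy–pump block $B$ of the Gram matrix has norm $\|\xi\|/\sqrt N\le\delta/50$, and the decoy–decoy block is $\mathrm{Id}+BB^\top$. Every inner product between a decoy and a final block column equals $(bN)^{-1/2}$. Thus

$$\delta_K(Z)\le\sqrt{K/N}+\|B\|+\|B\|^2\le\delta\qquad\text{if }N\ge4K/\delta^2. \tag{10}$$

**Reduced dynamics.** Coordinates in the same block are twins. Write $x_i$ for their common value, and put $e_i=a_i-x_i$. Write the value of decoy $j$ as $\sigma y_j$, and define

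$$\tilde\chi(y)=\sigma^{-\beta}\chi(\sigma y),\qquad v_j=\tilde\chi(y_j),\qquad u_0=\chi(x_0),\qquad\xi_{j0}=1.$$

Equation (1) becomes

$$\frac d{dt}\chi(x_i)=\phi(g_i),\qquad g_i=e_i-\frac1N\sum_j\xi_{ji}y_j,\qquad\dot v_j=\phi\Big(\sum_{i=1}^P\xi_{ji}g_i+e_0-y_j\Big). \tag{11}$$

The normalized residual $\rho=\|r\|/\sqrt b$ is nonincreasing and satisfies

$$\rho^2=\sum_{i=1}^Pg_i^2+\frac1N\sum_j(e_0-y_j)^2. \tag{12}$$

### D.2 The pumps without feedback

In this subsection and the next, $G\ge1$. Choose amplitudes

$$a_i=\vartheta^{i-1}a_1\quad(1\le i\le P),\qquad a_0=\iota a_P,\qquad\iota=(\sigma/P)^{C_2}.$$

Put $\omega=C_1\iota^\beta$. Since $\sigma/P\le1/2$, we can choose $C_2$, depending only on $q$, so that

$$2P\beta^{-\beta}(2+4\omega)^{1-\beta}(4\omega)^\beta+4\omega\le\frac1{20},\qquad\frac{8\iota\sqrt{P+1}\,(400P)^{1/\beta}}\sigma\le\frac1{100}. \tag{13}$$

Assume for now that

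$$1\le\chi(a_0/2)\le\chi(a_1)\le2. \tag{14}$$

Let $\bar x_i$ solve $\frac d{dt}\chi(\bar x_i)=\phi(a_i-\bar x_i)$ from zero, and put $\bar e_i=a_i-\bar x_i$. Define $t_0=0$ and $t_i=C_1a_i^{-\beta}$ for $1\le i\le P$.

Since $\chi'$ is nonincreasing, Chebyshev's integral inequality gives, for $a_i/2\le a\le a_i$,

$$\int_0^a(a-z)^{-\beta}\chi'(z)\,dz\le\frac{a^{-\beta}\chi(a)}{1-\beta}\le t_i. \tag{15}$$

Hence $\bar e_i$ decreases to zero by time $t_i$ and stays there. Also $\int_0^\infty\bar e_i^\beta=\chi(a_i)\in[1,2]$. Define

$$F_j(t)=\int_0^t\phi\Big(\sum_{i=1}^P\zeta_{ji}\bar e_i\Big).$$

These functions do not depend on the weights $\tau_j$.

**Lemma D.1.** For every $j$, we have $F_j(t_P)\ge G$ and $-5d\le F_j(t)\le F_j(t_P)+5d$ on $[0,t_P]$.

Proof. On $[t_{i-1},t_i]$, the earlier pumps have zero error. The later pumps contribute at most $2d\vartheta a_i$ in absolute value to the sum. By (5) and (8),

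$$\int_{t_{i-1}}^{t_i}\left|\dot F_j-\phi(\zeta_{ji})\bar e_i^\beta\right|\le2t_i(2d\vartheta a_i)^\beta\le\frac14.$$

Since $t_{i-1}a_i^\beta\le C_1\vartheta^\beta\le1/8$, we also have $\int_{t_{i-1}}^{t_i}\bar e_i^\beta\in[7/8,2]$.

So an entry $\zeta_{ji}=1$ raises $F_j$ by at least $1/2$, and an entry $-(d-1)$ lowers it by at most $2d^\beta+1/4$. By (8), each group raises $F_j$ by at least $1$. The total variation of $F_j$ within a group is at most $5d$. Both claims follow. $\square$

### D.3 The full dynamics

**Proposition D.2.** Assume (9) and (14). Let $0<\kappa\le a_0$ satisfy $\Theta:=\tilde\chi(\kappa)\ge1$, and suppose that

$$\Theta-\tfrac12\le\tau_j^\beta F_j(t_P)\le\Theta-\tfrac14\qquad\text{for every }j. \tag{16}$$

Then at every time either $x_0<a_0/2$, or $y_j>\kappa$ for all $j$. In particular, $\|x(t)-x^*\|\ge\sqrt b\,\kappa/2$ for all $t$.

Proof. We show that the pumps bring every $v_j$ just below $\Theta$. After that, $v_j-u_0$ remains in a short interval.

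**Step 1: pumping.** Work on $[0,t_P]$ up to the first time at which some $|y_j|$ equals $\kappa$. Then $|g_i-e_i|\le a_0$ for all $i\ge0$. Note that $a_0^\beta t_P=\omega$.

The sign of $g_0$ keeps $x_0$ in $[0,2a_0]$. Hence

$$|e_0|\le a_0,\qquad0\le u_0\le2\omega\le1/20.$$

For a pump, monotonicity of $\chi$ and $\phi$, together with (5), gives almost everywhere

$$\frac d{dt}|\chi(x_i)-\chi(\bar x_i)|\le-|\phi(e_i)-\phi(\bar e_i)|+2a_0^\beta\le-|\phi(g_i)-\phi(\bar e_i)|+4a_0^\beta.$$

Thus $\int|\phi(g_i)-\phi(\bar e_i)|\le4\omega$ and $\int\max(|g_i|,\bar e_i)^\beta\le2+4\omega$. The mean value theorem for $\phi^{-1}$ gives

$$|g_i-\bar e_i|\le\beta^{-1}\max(|g_i|,\bar e_i)^{1-\beta}\,|\phi(g_i)-\phi(\bar e_i)|.$$

By Hölder's inequality, $\int|g_i-\bar e_i|^\beta\le\beta^{-\beta}(2+4\omega)^{1-\beta}(4\omega)^\beta$. Now (5), (11) and (13) yield

$$|v_j-\tau_j^\beta F_j|\le2\sum_{i=1}^P\int|g_i-\bar e_i|^\beta+4\omega\le\frac1{20}.$$

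Lemma D.1, (9) and (16) imply $-3/20\le v_j\le\Theta-1/10$. So $|y_j|<\kappa$, and these estimates hold on all of $[0,t_P]$. On this interval $u_0<1$, so $x_0<a_0/2$. At time $t_P$,

$$\Theta-\tfrac35\le v_j-u_0\le\Theta-\tfrac15. \tag{17}$$

While $x_i<a_i-a_0$, a pump has $g_i\ge a_i-a_0-x_i$. By (15), it reaches $a_i-a_0$ by time $t_i$. It then stays in $[a_i-a_0,a_i+a_0]$ until $t_P$. Hence $|g_i(t_P)|\le2a_0$, and

$$\rho(t_P)\le\rho_1:=2a_0\sqrt{P+1}.$$

**Step 2: the pumps have little further effect.** Let $T$ be the first time after $t_P$ at which $|e_0|=2\rho_1$, possibly infinite. For finite $t\in[t_P,T]$, define

$$\pi=\sum_{i=1}^P|g_i|^\beta,\qquad E(t)=\int_{t_P}^t\pi,\qquad D=\max_j|e_0-y_j|.$$

We claim that $E\le1/40$. By (5) and (11),

$$|\dot v_j-\phi(e_0-y_j)|\le2\pi. \tag{18}$$

Let $y^+$ and $y^-$ be the maximum and minimum of $e_0,y_1,\dots,y_N$. At almost every time, the derivative of a finite maximum equals that of each function attaining it.

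If $e_0$ attains $y^+$, then $g_0\ge0$ and so $\dot e_0\le0$. If some $y_j$ attains it, we use (18). In both cases,

$$\frac d{dt}\tilde\chi(y^+)\le-(y^+-e_0)^\beta+2\pi.$$

Adding the symmetric bound for $y^-$ gives

$$\frac d{dt}\left(\tilde\chi(y^+)-\tilde\chi(y^-)\right)\le-D^\beta+4\pi.$$

The quantity in parentheses is nonnegative. At time $t_P$ it is at most $2\tilde\chi(a_0)\le4\sigma^{-\beta}$. Since $\rho^\beta\le\pi+D^\beta$ by (12), we obtain

$$\int_{t_P}^t\rho^\beta\le4\sigma^{-\beta}+5E. \tag{19}$$

Next, (12) gives $\frac1N\sum_j|y_j|\le|e_0|+\rho\le3\rho_1$. By (11) and (13), every pump therefore satisfies $x_i\ge a_i-4\rho_1\ge a_P/2$. Concavity of $\chi$ on $[0,\infty)$ gives $\chi'(x_i)\le4/a_P$. From (2),

$$-\rho\dot\rho\ge\frac{a_P}4\sum_{i=1}^P|g_i|^q.$$

We may assume $\rho>0$, since the flow stops when $\rho=0$. For any $\alpha>0$, distinguishing whether $|g_i|\le\alpha\rho$ gives

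$$|g_i|^\beta\le(\alpha\rho)^\beta+\frac{|g_i|^q}{\alpha\rho}.$$

Take $\alpha=\sigma(400P)^{-1/\beta}$, sum over the pumps and integrate. By (19) and (13),

$$E\le P\alpha^\beta(4\sigma^{-\beta}+5E)+\frac{4\rho_1}{\alpha a_P}\le\frac1{100}+\frac E{80}+\frac1{100}.$$

This proves the claim.

**Step 3: an approximate balance equation.** Since $g_0=e_0-\frac1N\sum_jy_j$,

$$e_0-\max_jy_j\le g_0\le e_0-\min_jy_j.$$

Together with (18), this gives almost everywhere

$$\frac d{dt}\left(\min_jv_j-u_0\right)\ge-2\pi,\qquad\frac d{dt}\left(\max_jv_j-u_0\right)\le2\pi.$$

By (17) and $2E\le1/20$, every $j$ satisfies

$$\Theta-1<v_j-u_0<\Theta\qquad\text{on }[t_P,T].$$

This has two consequences.

- If $x_0\ge a_0/2$, then $u_0\ge1$, so all $y_j>\kappa$.
- If $x_0\le0$, then $u_0\le0$, so all $y_j<\kappa$.

It remains to show that $T=\infty$. If $e_0(T)=-2\rho_1$, the first consequence gives $e_0-y_j<-2\rho_1$ for all $j$. If $e_0(T)=2\rho_1$, the second gives $e_0-y_j>\rho_1$ for all $j$. Either case contradicts (12) and $\rho\le\rho_1$.

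Finally, $x_0<a_0/2$ gives error at least $\sqrt b\,a_0/2$. If all $y_j>\kappa$, the error is at least $\sqrt N\sigma\kappa=\sqrt b\,\kappa$. $\square$

### D.4 Choice of parameters

Let $N$ be the least power of $d$ with $N\ge4K/\delta^2$. Put

$$C_3=\frac{52d^2}\delta,\qquad b=\left\lfloor\left(\frac s{C_3N^{\beta/2}}\right)^{2/\gamma}\right\rfloor,\qquad H=\sigma^{-\beta},\qquad a=b^{-1/2}.$$

If $K\le cs^{2/\beta}$ with $c$ small enough, then $b\ge1$. Moreover,

$$C_3Hb\le s,\qquad H>1,\qquad H\asymp(K/s)^{\beta/\gamma}=M,$$

with implied constants depending only on $q$ and $\delta$.

We will always have $G\le\lceil50dH/\delta\rceil$. Then $P+1\le C_3H$, so the target is $s$-sparse and has $O(M)$ scales. Also $P\le s\le N$, as required in D.1, and RIP follows from (10).

The design has at most $s+N=O(K)$ columns. To reach $n$ columns, take its direct sum with an identity matrix. The added coordinates stay at zero.

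**Proof of part 1.** Put $\kappa=ae^{-C_4H}$ and $\chi_0=\chi(\sigma\kappa)$, where $C_4$ is a large constant. Note that $\tilde\chi(\kappa)=H\chi_0$.

*Case 1: $\chi(a/2)\ge H\chi_0$.* Use no pumps, and let $a_0=a$, so that $\|x^*\|=1$. The decoys are now twins, and (11) gives $v_j=u_0$. Hence $x_0\ge a/2$ implies $y_j\ge\kappa$ for all $j$. The error is always at least $\sqrt b\,\kappa/2$.

*Case 2: $\chi(a/2)<H\chi_0$.* The interval $[\kappa,a/2]$ is covered by the intervals

$$I_\nu=\{z\in[\kappa,a/2]:2^\nu\chi_0\le\chi(z)\le2^{\nu+1}\chi_0\}$$

for integers $0\le\nu\le\log_2H$. For each $\nu$, consider the construction with $G=\lceil50d\,2^{-\nu}H/\delta\rceil$. Its amplitudes satisfy

$$\log(2a_1/a_0)=O\left(2^{-\nu}H+\log(2H)\right).$$

These quantities sum over $\nu$ to $O(H)$, whereas $[\kappa,a/2]$ has logarithmic length $C_4H-\log2$. For $C_4$ large enough, we can therefore choose $\nu$ and $a_1$ so that $[a_0/2,a_1]\subseteq I_\nu$.

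Divide $\chi$ by $2^\nu\chi_0$. Then (14) holds, $\kappa\le a_0$, and $\Theta=2^{-\nu}H\ge1$. The target has $\|x^*\|^2\le\frac43ba_1^2\le1$. Choose

$$\tau_j^\beta=\frac{\Theta-3/8}{F_j(t_P)}.$$

This satisfies (16), and it satisfies (9) because $F_j(t_P)\ge G$. So Proposition D.2 applies.

In both cases the error is at least $\frac12e^{-C_4H}\ge e^{-CM}$.

**Proof of part 2.** Take $G=\lceil50dH/\delta\rceil$, $a_1=a/2$ and $\kappa=a_0$. Fix $L\ge p$, and normalize $\chi_\lambda(a_0/2)=1$. By Lemma A.1(a), $\chi_\lambda(z)\to1$ for every $z\in(0,3]$ as $\lambda\to0$. Thus (14) holds for small $\lambda$, and $\Theta\to H>1$.

The time at which $\bar x_i$ reaches a level $z\in(0,a_i)$ is

$$\int_0^z(a_i-v)^{-\beta}\chi_\lambda'(v)\,dv\longrightarrow a_i^{-\beta}.$$

Hence $\bar e_i(t)\to a_i\mathbf 1\{t<a_i^{-\beta}\}$ for almost every $t$. By dominated convergence, $F_j(t_P)$ tends to a limit $F_j^0\ge G$ that does not depend on $L$.

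Choose $\tau_j^\beta=(H-3/8)/F_j^0$. The instance is now independent of $L$ and $\lambda$. It satisfies (9), and it satisfies (16) for all sufficiently small $\lambda$. Proposition D.2 gives error at least $\sqrt b\,a_0/2\ge e^{-CM}$ at all times. $\square$
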